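\documentclass[12pt]{article}
\usepackage[hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Inv}{\operatorname{Inv}}

\begin{document}

\title{Tilings of larger symmetric groups by balls under the Kendall $\tau$-metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A perfect $t$-error-correcting code under the Kendall $\tau$-metric is a tiling of $S_n$ by balls of radius $t$. No such code exists when the size of the ball has a prime factor larger than $n$. We ask whether the same ball tiles a larger group $S_m$, in which this obstruction has disappeared. We prove that for every $t$ there is a constant $C_t$ such that, for $m\geq C_t\,n\log n$, the group $S_m$ can be partitioned into isometric copies of the ball of radius $t$ of $S_n$ if and only if the size of the ball divides $m!$. The same holds for spheres. For fixed $t$, this determines the least $m$ for which the ball tiles $S_m$ up to a factor $O(\log n)$. For $t=3,4$ and infinitely many $n$, this least $m$ is exactly the largest prime factor of the size of the ball.
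\end{abstract}

\section{Introduction}
Rank modulation \cite{Jiang1} stores data in a flash memory as a permutation, namely the order of the charge levels of $n$ cells. A small drift of charge exchanges two neighbouring entries of this permutation. Error correction therefore leads to codes in the symmetric group $S_n$ under the Kendall $\tau$-metric \cite{Jiang2,Barg}. A $t$-error-correcting code is perfect if the balls of radius $t$ around its codewords partition $S_n$.

The results on nontrivial perfect codes in this metric are negative. Perfect single-error-correcting codes do not exist when $n>4$ is a prime or $4\leq n\leq 10$ \cite{Edelman,Buzaglo}, or when $n=14,15$ \cite{Abdollahi}. For $2\leq t\leq 5$, Wang, Wang, Yin and Fu \cite{Wang} wrote the size $B_K^n(t)$ of a ball as a polynomial in $n$. They excluded perfect codes whenever its value has a prime factor $p>n$, because then $B_K^n(t)\nmid n!$. For example, a ball of radius $3$ does not tile $S_n$ if $n^2+2n-6$ has a prime factor $p>n$.

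This argument uses only the number of points in the ball. It shows equally well that isometric copies of the ball tile none of $S_n,S_{n+1},\dots,S_{p-1}$, and it says nothing about $S_p$. Does the ball tile $S_p$? More generally, what is the least $m$ such that $S_m$ can be partitioned into isometric copies of the ball of radius $t$ of $S_n$? We denote this number by $m(n,t)$. A perfect code exists exactly when $m(n,t)=n$. To our knowledge, $m(n,t)$ has not been studied.

We prove that for fixed $t$ and $m\geq C_t\,n\log n$, the condition $B_K^n(t)\mid m!$ is sufficient as well as necessary for a tiling of $S_m$. We prove the same for spheres. Thus, if $\kappa(k)$ denotes the least positive integer $m$ with $k\mid m!$, then
\[
\max\{n,\kappa(B_K^n(t))\}\ \leq\ m(n,t)\ \leq\ \max\{\lceil C_t\,n\log n\rceil,\kappa(B_K^n(t))\}.
\]
The two bounds agree whenever $B_K^n(t)$ has a prime factor $p\geq C_t\,n\log n$. For $t=3,4,5$ this happens for infinitely many $n$. Some gap between $m$ and $n$ is needed in general, since $B_K^n(1)=n$ divides $n!$ in all the cases with $t=1$ excluded above.

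The closest earlier work concerns product spaces. Gruslys, Leader and Tan \cite{GLTan} proved that every nonempty finite subset of $\mathbb Z^n$ tiles some $\mathbb Z^d$. Gruslys \cite{Gruslys}, answering a question of Offner \cite{Offner}, proved that a subset of a hypercube whose size is a power of $2$ tiles some larger hypercube. His proof uses a theorem of Gruslys, Leader and Tomon \cite{GLTomon}, which turns certain weighted covers of a set into a partition of a high power of that set. We follow their strategy and borrow the notion of a hole from \cite{GLTan}. The finiteness of $m(n,t)$ alone could be obtained from their theorem and Lemma \ref{good} below.

Two further difficulties arise here. First, the construction in \cite{GLTomon} spends a new factor of the product on each tile of the weighted cover. Our tile has order $n^t$ points, and there is room for only $O(\log n)$ factors. Second, if $m$ is a prime factor of $B_K^n(t)$, then no proper Young subgroup of $S_m$ has order divisible by $B_K^n(t)$. A tiling of $S_m$ then cannot be assembled from tilings of the cosets of such a subgroup.

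Section \ref{sec2} fixes notation and embeds the ball in a hypercube. Section \ref{sec3} deals with the first difficulty. Section \ref{sec4} deals with the second and proves the main theorems. Section \ref{sec5} lists two open questions.

\section{Preliminaries}
\label{sec2}
We write $[n]=\{1,\dots,n\}$ and $\pi=[\pi(1),\dots,\pi(n)]$ for $\pi\in S_n$. Permutations are multiplied by the rule $(\pi\sigma)(i)=\pi(\sigma(i))$. If $s_i$ is the transposition of $i$ and $i+1$, then $\pi s_i$ is $\pi$ with the entries in positions $i$ and $i+1$ exchanged. The Kendall $\tau$-distance $d_K(\pi,\sigma)$ is the least number of such exchanges leading from $\pi$ to $\sigma$. Left multiplications are isometries. Let $\Inv(\pi)$ be the set of pairs $(a,b)$ such that $a<b$ and $b$ precedes $a$ in $\pi$. It is well known \cite{Jiang2} that
\begin{equation}
d_K(\pi,\sigma)=|\Inv(\pi)\,\triangle\,\Inv(\sigma)|.\label{inv}
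\end{equation}
The \emph{ball} and the \emph{sphere} of radius $t$ of $S_n$ are the sets of permutations with at most $t$ and exactly $t$ inversions, respectively.

A \emph{space} is a finite metric space. Two points are \emph{adjacent} if their distance is $1$, and connectedness refers to this relation. A product of spaces carries the sum of the metrics. The \emph{cube} $Q_d$ is $\F_2^d$ with the Hamming metric; it is isometric to $(S_2)^d$.

If $[m]$ is cut into intervals of lengths $m_1,\dots,m_l$, the permutations preserving each interval form a \emph{Young subgroup} of $S_m$. Each of its left cosets is isometric to $S_{m_1}\times\dots\times S_{m_l}$.

Throughout, $t\geq1$ is fixed, logarithms are natural, and \emph{all constants implied by $O(\cdot)$ depend only on $t$}. We take $n$ with $\binom n2\geq t$. The \emph{tile} is either the ball or the sphere of radius $t$ of $S_n$, and $k$ is its size.

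\begin{definition}
A \emph{copy} in a space $\Omega$ is a subset isometric to the tile. A subset of $\Omega$ is \emph{tileable} if it is a disjoint union of copies, possibly of none. A subset $Y$ is a \emph{hole} in $\Omega$ if its complement $\overline Y=\Omega\setminus Y$ is tileable.
\end{definition}

The product of a tileable set and an arbitrary set is tileable. Consequently, if $Y$ is a hole in $\Omega$ and $Y'_y$ is a hole in $\Omega'$ for each $y\in Y$, then
\begin{equation}
\{(y,y'):y\in Y,\ y'\in Y'_y\}\ \text{ is a hole in }\Omega\times\Omega'.\label{prod}
\end{equation}

\begin{lemma}
\label{embed}
Let $D=nt$. The tile is isometric to a set $X\subseteq Q_D$ with the following properties.
\begin{enumerate}
\item[(a)] Every word of $X$ has weight at most $t$.
\item[(b)] There are a power $q\geq2$ of $2$, with $q=O(n^t)$ and $q=O(k)$, and an $\F_2$-linear map $h:Q_D\to\F_q$ which is injective on $X$.
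\item[(c)] If $n>t$, then some coordinate equals $1$ in exactly $t$ words of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(a,b)\in\Inv(\pi)$ and $a<c<b$, then $(a,c)$ or $(c,b)$ lies in $\Inv(\pi)$. Hence $|\Inv(\pi)|\geq b-a$. So only pairs with $b-a\leq t$ occur as inversions in the tile, and there are at most $D$ of them. Let $X$ consist of the indicator vectors of the inversion sets, padded with zeros. By (\ref{inv}), $X$ is isometric to the tile, and (a) holds.

For (b) we use the syndrome of a BCH code \cite{MS}. Choose $e$ with $D<2^e\leq2D$ and distinct nonzero $\beta_1,\dots,\beta_D\in\F_{2^e}$, and put
\[
h(x)=\Big(\sum_i x_i\beta_i,\ \sum_i x_i\beta_i^3,\ \dots,\ \sum_i x_i\beta_i^{2t-1}\Big).
\]
The kernel contains no nonzero word of weight at most $2t$, so $h$ is injective on $X$. We identify the target with the additive group of $\F_q$, where $q=2^{et}\leq(2nt)^t$. The tile is nonempty and contains all products of $t$ distinct elements of $\{s_1,s_3,s_5,\dots\}$. Thus $k\geq\max\{1,\binom{\lfloor n/2\rfloor}{t}\}$, which gives $q=O(k)$.

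For (c), suppose that $(1,t+1)\in\Inv(\pi)$ and $|\Inv(\pi)|\leq t$. By the first paragraph, $\Inv(\pi)$ consists of $(1,t+1)$ and exactly one of $(1,c)$, $(c,t+1)$ for each $2\leq c\leq t$. Hence $\pi$ is obtained by inserting the block $t+1,1$ into the list $2,\dots,t$ and appending $t+2,\dots,n$. There are $t$ such permutations, and each has exactly $t$ inversions.
\end{proof}

We keep $X,D,q,h$ from now on. We also write $k=k_0k_1$, where all prime factors of $k_0$ are at most $(t+1)!$ and all prime factors of $k_1$ are larger. Then $k_1$ is coprime to $t$, and $k_1=1$ if $n\leq t$.

\section{Tilings of the product of a space and a cube of small dimension}
\label{sec3}
This section gives an arithmetic condition on a space $\Omega$ under which $\Omega\times Q_M$ is tileable for a small $M$. We first construct many disjoint holes in a cube. We then use them to turn a tiling with signs into a true tiling.

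\subsection{Disjoint holes in a cube}
Fix $x_0\in X$ and let $T=h(X+x_0)\subseteq\F_q$. Then $|T|=k$ and $0\in T$. Put
\[
T^*=T\setminus\{0\},\qquad \lambda=q/k,\qquad J=\lfloor2\lambda\log q\rfloor+1.
\]
We have $\lambda=O(1)$ and $J=O(\log n)$. Also $J\leq 2q\log q+1\leq q^2$.

\begin{lemma}
\label{lift}
Let $v_1,\dots,v_s$ be nonzero vectors in a vector space $V$ over $\F_q$. Define $\Phi:(Q_D)^s\to V$ by $\Phi(x_1,\dots,x_s)=\sum_ih(x_i)v_i$. Then $\Phi^{-1}(w+Tv_i)$ is tileable for all $w\in V$ and $i\in[s]$.
\end{lemma}

\begin{proof}
Let $X_i$ be $X+x_0$ placed in the $i$th factor, with zeros elsewhere. The additive map $\Phi$ sends $X_i$ bijectively onto $Tv_i$. Hence $\Phi^{-1}(w+Tv_i)$ is the disjoint union of the copies $y+X_i$ with $y\in\Phi^{-1}(w)$.
\end{proof}

\begin{lemma}
\label{overlap}
For every $N\geq2$, some cube of dimension $O(n\log N)$ contains holes $Y_1,\dots,Y_N$ such that each point lies in $Y_i$ for fewer than $J$ indices $i$.
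\end{lemma}

\begin{proof}
Let $d=\lceil2\lambda\log N\rceil$. For $g\in\F_q^d$, the set
\[
Y(g)=\{(x_1,\dots,x_d)\in(Q_D)^d:\ h(x_l)\notin g_l+T\text{ for all }l\}
\]
is a hole, by Lemma \ref{lift} with $s=1$ and by (\ref{prod}). Choose $Y_1,\dots,Y_N$ by taking $N$ independent uniform values of $g$. A given point lies in $Y_i$ with probability $(1-1/\lambda)^d\leq e^{-d/\lambda}$. Whether it does depends on the point only through $(h(x_1),\dots,h(x_d))$, which takes at most $q^d$ values. So the probability that some point lies in $J$ of the holes is at most $q^dN^Je^{-dJ/\lambda}$. This is less than $1$, since $q^d<e^{dJ/(2\lambda)}$ and $N^J\leq e^{dJ/(2\lambda)}$.
\end{proof}

The next lemma is a variant of \cite[Proposition 12]{GLTan}. It allows any number of copies to be added to a hole and removed from it at the cost of one factor.

\begin{lemma}
\label{exchange}
Let $Y_1,Y_2$ be disjoint holes in $\Omega'$, and let $H$ be a hole in $\Omega$. Let $P,P'\subseteq\Omega$ be tileable, with $P\cap H=\emptyset$ and $P'\subseteq H\cup P$. Then $((H\cup P)\setminus P')\times Y_1$ is a hole in $\Omega\times\Omega'$.
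\end{lemma}

\begin{proof}
Its complement is the disjoint union of the five sets
\[
H\times\overline{Y_1},\qquad \overline H\times Y_2,\qquad P\times\overline{Y_1\cup Y_2},\qquad \overline{H\cup P}\times\overline{Y_2},\qquad P'\times Y_1.
\]
Each of them has a tileable factor.
\end{proof}

\begin{lemma}
\label{disjoint}
For every $N\geq2$, some cube of dimension $O(n\log(nN))$ contains pairwise disjoint holes $Y_1,\dots,Y_N$.
\end{lemma}

\begin{proof}
\emph{Step 1: disjoint planes.} Regard $V=(\F_{q^5})^8$ as a vector space over $\F_q$. Since $6J\leq q^5$, we can choose a set $\mathcal V$ of $6J$ vectors of the form $(1,\alpha,\dots,\alpha^7)$. Any eight of them are linearly independent. So a vector has at most one expression as a combination of at most four members of $\mathcal V$ with nonzero coefficients in $\F_q$. Call the set of these members its \emph{support}, and let the support be empty if there is no such expression.

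Let $E\subseteq V$ with $|E|<J$. For $w\in E$, the supports of the vectors $w-w'$ with $w'\in E\setminus\{w\}$ contain fewer than $4J$ vectors in total. Assign to $w$ any $2J$ distinct vectors $u_{w,a},v_{w,a}\in\mathcal V$, $a\in[J]$, outside these supports. For distinct $w,w'\in E$ and all $a,a'\in[J]$, we then have
\begin{equation}
(w+\F_qu_{w,a}+\F_qv_{w,a})\cap(w'+\F_qu_{w',a'}+\F_qv_{w',a'})=\emptyset.\label{planes}
\end{equation}
Otherwise the common support of $w-w'$ and $w'-w$ would contain a vector assigned to $w$ or to $w'$.

\emph{Step 2: two disjoint holes.} Let $Q'=(Q_D)^{6J}$, and let $\Phi:Q'\to V$ be the map of Lemma \ref{lift} for the vectors of $\mathcal V$. By Lemma \ref{overlap}, there is a cube $Q''$ with holes $Y_w$, $w\in V$, such that $E_y=\{w:y\in Y_w\}$ has fewer than $J$ elements for every $y\in Q''$. As $|V|=q^{40}$, the cube $Q=Q'\times Q''$ has dimension $O(n\log n)$.

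For each $y$, apply Step 1 to $E_y$. We suppress the dependence of the assigned vectors on $y$. Given sets $F_w\subseteq V$ for all $y\in Q''$ and $w\in E_y$, write
\[
\langle F_w\rangle=\Big\{(x,y)\in Q:\ \Phi(x)\in\bigcup_{w\in E_y}F_w\Big\}.
\]
For $a\in[J]$, define
\begin{align*}
H&=\langle\{w\}\rangle, & P_a&=\langle w+T^*u_{w,a}+Tv_{w,a}\rangle,\\
P'_a&=\langle w+Tu_{w,a}\rangle, & H_a&=\langle w+T^*u_{w,a}+T^*v_{w,a}\rangle.
\end{align*}
The set $H=\{(x,y):y\in Y_{\Phi(x)}\}$ is a hole, since its fibre over every $x$ is one. By (\ref{planes}), the fibres of $P_a$ and $P'_a$ over every $y$ are disjoint unions of sets as in Lemma \ref{lift}. Hence $P_a$ and $P'_a$ are tileable. Since $H\subseteq P'_1$, the sets $H$ and $\overline{P'_1}$ are disjoint holes in $Q$.

\emph{Step 3: $J$ disjoint holes.} By (\ref{planes}) and the independence of $u_{w,a},v_{w,a}$,
\[
P_a\cap H=\emptyset,\qquad P'_a\subseteq H\cup P_a,\qquad (H\cup P_a)\setminus P'_a=H_a.
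\]
Lemma \ref{exchange} and Step 2 show that $H_a\times H$ is a hole in $Q\times Q$. For $a\neq a'$, the vectors $u_{w,a},v_{w,a},u_{w,a'},v_{w,a'}$ are independent. Together with (\ref{planes}), this gives $H_a\cap H_{a'}=\emptyset$.

\emph{Step 4: $N$ disjoint holes.} Take a cube $Q'''$ with holes $Y'_1,\dots,Y'_N$ as in Lemma \ref{overlap}. For each $x\in Q'''$, give distinct labels $a(x,i)\in[J]$ to the indices $i$ with $x\in Y'_i$. By (\ref{prod}), the sets
\[
Y_i=\{(x,z):x\in Y'_i,\ z\in H_{a(x,i)}\times H\}
\]
are holes in $Q'''\times Q\times Q$. They are pairwise disjoint by Step 3.
\end{proof}

\subsection{From signed tilings to tilings}
We write $\one_W$ for the indicator function of a set $W$, and $\delta_\omega$ for that of a point $\omega$.

\begin{proposition}
\label{signed}
For every $N\geq2$ there is $M=O(n\log(nN))$ with the following property. Let $\Omega$ be any space with
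\[
\one_\Omega=\sum_{i=1}^N\varepsilon_i\one_{W_i},
\]
where $\varepsilon_i\in\{+,-\}$ and the sets $W_i\subseteq\Omega$ are tileable. Then $\Omega\times Q_M$ is tileable.
\end{proposition}

\begin{proof}
Let $Q$ be a cube with disjoint holes $Y_1,\dots,Y_N$, as in Lemma \ref{disjoint}. We take $Q_M=Q^6$. In $Q^3$, put
\[
[a,b]=Y_a\times Y_b\times Y_1,\qquad C_i^+=[i,i],\qquad C_i^-=Y_i\times Y_i\times\overline{Y_1\cup Y_2}.
\]
The sets $W_i\times C_i^{\varepsilon_i}\times Y_1^3$ are tileable and pairwise disjoint. It remains to tile what they leave uncovered in each fibre $\{\omega\}\times Q^6$.

Fix $\omega$ and let $I^\pm=\{i:\omega\in W_i,\ \varepsilon_i=\pm\}$. We must show that
\begin{equation}
\Big(\bigcup_{i\in I^+}C_i^+\cup\bigcup_{i\in I^-}C_i^-\Big)\times Y_1^3\label{target}
\end{equation}
is a hole in $Q^6$. As $|I^+|=|I^-|+1$, we can choose $i_0\in I^+$ and a bijection $i\mapsto i'$ from $I^-$ to $I^+\setminus\{i_0\}$. In the rest of the proof, all unions are over $i\in I^-$. Define
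\begin{align*}
P_1&=\bigcup Y_i\times Y_i\times\overline{Y_2}, & P'_1&=\emptyset,\\
P_2&=\bigcup\overline{Y_i}\times Y_i\times Y_1, & P'_2&=\bigcup\overline{Y_{i'}}\times Y_i\times Y_1,\\
P_3&=\bigcup Y_{i'}\times\overline{Y_i}\times Y_1, & P'_3&=\bigcup Y_{i'}\times\overline{Y_{i'}}\times Y_1.
\end{align*}
Each union is disjoint and each term has a tileable factor, so these sets are tileable. Also define
\begin{align*}
H_0&=[i_0,i_0], & H_1&=H_0\cup\bigcup\big(C_i^-\cup[i,i]\big),\\
H_2&=H_0\cup\bigcup\big(C_i^-\cup[i',i]\big), & H_3&=H_0\cup\bigcup\big(C_i^-\cup[i',i']\big).
\end{align*}
Since the $Y_i$ are disjoint, for $l=1,2,3$ we have
\[
P_l\cap H_{l-1}=\emptyset,\qquad P'_l\subseteq H_{l-1}\cup P_l,\qquad (H_{l-1}\cup P_l)\setminus P'_l=H_l.
\]
By (\ref{prod}), $H_0$ is a hole in $Q^3$. For $l=1,2,3$ in turn, apply Lemma \ref{exchange} to the products of $H_{l-1},P_l,P'_l$ with $Y_1^{l-1}$. It shows that $H_l\times Y_1^l$ is a hole in $Q^{3+l}$. For $l=3$ this is the set (\ref{target}).
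\end{proof}

\subsection{The construction of signed tilings}
Signed tilings will come from projections of $X$ onto at most $t$ coordinates. For functions $f$ on $\Omega$ and $f'$ on $\Omega'$, let $(f\otimes f')(\omega,\omega')=f(\omega)f'(\omega')$.

\begin{definition}
A \emph{shadow} on a space $\Omega$ is a function $\sum_{x\in X}\delta_{\iota(x|_A)}$, where $A\subseteq[D]$, $|A|\leq t$, and $\iota:\{0,1\}^A\to\Omega$ is an isometric embedding. For a positive integer $b$, the space $\Omega$ is \emph{$b$-good} if $\one_\Omega$ is congruent modulo $b$ to an integer combination of shadows.
\end{definition}

Taking $A=\emptyset$ shows that every $k\delta_\omega$ is a shadow. Every space is $1$-good. The next proof moves residues along paths, as in \cite[Lemma 7]{Gruslys}.

\begin{lemma}
\label{good}
\begin{enumerate}
\item[(a)] If $\Omega$ is $b$-good and $\Omega'$ is $b'$-good, then $\Omega\times\Omega'$ is $bb'$-good.
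\item[(b)] Every connected space whose size is divisible by $k_1$ is $k_1$-good.
\item[(c)] For every prime $p$, the space $(S_p)^t$ is $p$-good.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\one_\Omega=f+bg$ and $\one_{\Omega'}=f'+b'g'$, where $f,f'$ are integer combinations of shadows and $g,g'$ are integer valued. Then
\[
\one_{\Omega\times\Omega'}=f\otimes\one_{\Omega'}+b\,g\otimes f'+bb'\,g\otimes g'.
\]
The first two terms are integer combinations of shadows, because the tensor product of a shadow and a function $\delta_\omega$ is a shadow.

For (b) and (c) we use the following observation. If $\Gamma$ is connected and $b$ divides $|\Gamma|$, then $\one_\Gamma\equiv\sum_{\omega}(\delta_\omega-\delta_{\omega_0})\pmod b$ for any $\omega_0\in\Gamma$. So $\one_\Gamma$ is congruent modulo $b$ to an integer combination of functions $\delta_v-\delta_u$ with $u,v$ adjacent.

(b) We may assume $k_1>1$, so that $n>t$. For adjacent $u,v$, the coordinate in Lemma \ref{embed}(c) gives the shadow
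\[
(k-t)\delta_u+t\delta_v\equiv t(\delta_v-\delta_u)\pmod{k_1}.
\]
Since $t$ is invertible modulo $k_1$, the observation applies.

(c) For $A\subseteq[D]$, let $\mu_A$ be the number of words of $X$ equal to $1$ on all of $A$. If $A$ is the set of nonzero coordinates of a word of maximum weight, then $\mu_A=1$. So there is an inclusion-minimal $A$ with $p\nmid\mu_A$, and $|A|\leq t$ by Lemma \ref{embed}(a).

For each $i\in A$, take any adjacent $u_i,v_i\in S_p$. The cube $\prod_{i\in A}\{u_i,v_i\}\subseteq(S_p)^{|A|}$ carries the shadow
\[
\sum_{x\in X}\bigotimes_{i\in A}\big(\delta_{u_i}+x_i(\delta_{v_i}-\delta_{u_i})\big)\equiv\mu_A\bigotimes_{i\in A}(\delta_{v_i}-\delta_{u_i})\pmod p.
\]
Here $x_i$ is read as the integer $0$ or $1$. The congruence holds because the other terms of the expansion have coefficients $\mu_{A'}$ with $A'\subsetneq A$. Applying the observation in each factor shows that $(S_p)^{|A|}$ is $p$-good. By (a), so is $(S_p)^t$.
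\end{proof}

\begin{proposition}
\label{local}
For every $m\geq n$ there is $M=O(n\log m)$ such that $\Omega\times Q_M$ is tileable whenever $\Omega$ is $k$-good and isometric to a subset of $S_m$.
\end{proposition}

\begin{proof}
Every point of $\Omega$ has fewer than $m$ neighbours. So the number of pairs $(A,\iota)$ for which the image of $\iota$ contains a given point is at most $L=(D+1)^t2^tm^{2^t}$. Write
\[
\one_\Omega=\sum_fc_ff+kg,
\]
where $f$ runs over the shadows, the $c_f$ are integers with $0\leq c_f<k$, and $g$ is integer valued. Shadows take values between $0$ and $k$, so $|g|\leq Lk$. Now $kg=\sum_\omega g(\omega)\,k\delta_\omega$ is itself a combination of shadows. Thus $\one_\Omega$ is a sum of shadows with signs, repetitions allowed, in which at most $2Lk$ terms are nonzero at any point.

Let $f$ be the shadow defined by $(A,\iota)$. For $x\in X$, let $\tilde x$ be $x$ with its coordinates in $A$ replaced by zeros. For each $y\in Q_D$, the set
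\[
\{(\iota(x|_A),\,y+\tilde x):x\in X\}
\]
is a copy in $\Omega\times Q_D$. The indicator functions of these copies add up to $f\otimes\one_{Q_D}$.

Hence $\one_{\Omega\times Q_D}$ is a signed sum of the indicator functions of a list of copies, and each point lies in at most $2Lk^2$ members of the list. Each member meets fewer than $2Lk^3$ others. A greedy colouring splits the members of each sign into $2Lk^3$ families of pairwise disjoint copies. Proposition \ref{signed} now applies to $\Omega\times Q_D$ with $N=4Lk^3$, and $\log N=O(\log m)$.
\end{proof}

\section{The existence of a tiling of $S_m$ by balls or spheres of $S_n$ under the Kendall $\tau$-metric}
\label{sec4}
We will cut $S_m$ into pieces to which Proposition \ref{local} applies. Given $m\geq n$, take $M$ from that proposition. With $k_0=\prod_pp^{e_p}$, put
\[
R=\prod_p(S_p)^{te_p},\qquad Z=R\times Q_M.
\]
By Lemma \ref{good}, $R$ is $k_0$-good. The space $Z$ is a Young subgroup of $S_z$, where
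\[
z=2M+t\sum_ppe_p=O(n\log m).
\]
Its order has no prime factor larger than $(t+1)!$, so it is coprime to $k_1$. Let $r=O(\log m)$ be the least integer with $2^r\geq8km^2$.

\begin{lemma}
\label{pieces}
Suppose that $m\geq2z+2r$ and $k_1\mid m!$. Then $S_m$ can be partitioned into sets each of which is isometric to $\Gamma\times Z$ for some connected space $\Gamma$ of size divisible by $k_1$.
\end{lemma}

\begin{proof}
Let $G_1$ and $G_2$ be the group $Z$ acting on the first $z$ and the last $z$ positions, respectively. Let $G_0\cong Q_r$ be generated by $s_{z+1},s_{z+3},\dots,s_{z+2r-1}$. Then $G=G_1G_0G_2$ is a proper Young subgroup of $S_m$, of order coprime to $k_1$. Call its left cosets \emph{cells}. Their number $\nu\geq2$ is divisible by $k_1$.

Call the left cosets of $G_1G_2$ \emph{slabs}. Slabs are connected, and each cell consists of $2^r$ slabs. Using a Hamiltonian path of $Q_r$, list the slabs of each cell so that consecutive slabs contain adjacent permutations.

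Join two cells if they contain adjacent permutations. The resulting graph is connected; fix a spanning tree. A cell is determined by the sets of symbols occupying the intervals of $G$, and a neighbouring cell arises by exchanging two symbols. So every cell has fewer than $m^2/2$ neighbours.

\emph{Choosing ports.} For an edge $e=FF'$ of the tree, fix $\pi\in F$ and $s_i$ with $\pi s_i\in F'$. At least $r-2$ generators of $G_0$ commute with $s_i$. For each $\alpha$ in the group they generate, the slabs
\[
\pi\alpha G_1G_2\subseteq F\quad\text{and}\quad\pi s_i\alpha G_1G_2\subseteq F'
\]
contain the adjacent permutations $\pi\alpha$ and $\pi\alpha s_i$. This gives at least $2^{r-2}\geq2km^2$ pairs of slabs, no two of which share a slab. We select one pair and call its members the \emph{ports} of $e$.

We do this for one edge at a time, keeping any two ports in a cell at least $k$ places apart in its list. This is possible, because there are fewer than $m^2$ earlier ports in $F\cup F'$ and each excludes fewer than $2k$ pairs.

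\emph{Cutting the cells.} For a tree edge $e$ at a cell $F$, let $\nu(F,e)$ be the number of cells that $e$ separates from $F$ in the tree. We cut the list of $F$ into runs of consecutive slabs, one around each port, so that the run containing the port of $e$ has length
\begin{equation}
\equiv-2^r\nu(F,e)\pmod{k_1}.\label{run}
\end{equation}
There are at least $k$ consecutive choices for the cut between two successive ports. Working from left to right, we can therefore satisfy (\ref{run}) for all runs except the last. The last run then satisfies it as well, since
\[
-2^r\sum_{e\text{ at }F}\nu(F,e)=-2^r(\nu-1)\equiv2^r\pmod{k_1}.
\]

\emph{The pieces.} For $e=FF'$, let $U_e$ be the union of the two runs containing its ports. The sets $U_e$ are connected and partition $S_m$. Since $\nu(F,e)+\nu(F',e)=\nu$, the number of slabs in $U_e$ is divisible by $k_1$.

Let $\pi$ and $s_i$ be as fixed for $e$. The transposition $s_i$ fixes the first $z$ positions or the last $z$ positions. We treat the first case; the second is the same with $G_1$ and $G_2$ interchanged. Let $S'$ be the symmetric group on positions $z+1,\dots,m$. Then $U_e\subseteq\pi G_1S'$ and $U_eG_1=U_e$. Hence $U_e=\pi G_1\Gamma$ for some $\Gamma\subseteq S'$. As $G_1S'$ is a Young subgroup, $U_e$ is isometric to $\Gamma\times Z$. The set $\Gamma$ is connected because $U_e$ is. Its size is $|G_2|$ times the number of slabs in $U_e$, which is a multiple of $k_1$.
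\end{proof}

We can now prove the main result.

\begin{theorem}
\label{main}
For every $t\geq1$ there is a constant $C_t$ with the following property. Let $\binom n2\geq t$ and $m\geq C_t\,n\log n$. Under the Kendall $\tau$-metric, $S_m$ can be partitioned into isometric copies of the ball of radius $t$ of $S_n$ if and only if the size of this ball divides $m!$. The same statement holds for the sphere of radius $t$ of $S_n$.
\end{theorem}

\begin{proof}
Necessity is clear. Suppose that $k\mid m!$. Since $2z+2r=O(n\log m)$, we can choose $C_t$ so that $m\geq C_t\,n\log n$ implies $m\geq n$ and $m\geq2z+2r$. Lemma \ref{pieces} then partitions $S_m$ into sets isometric to spaces $\Gamma\times R\times Q_M$. By Lemma \ref{good}, each $\Gamma$ is $k_1$-good, and so $\Gamma\times R$ is $k$-good. The space $\Gamma\times R$ is also isometric to a subset of $S_m$. By Proposition \ref{local}, every set of the partition is tileable.
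\end{proof}

Recall that $m(n,t)$ is the least $m$ for which the ball of radius $t$ of $S_n$ tiles $S_m$, and that $\kappa(k)$ is the least positive integer $m$ with $k\mid m!$.

\begin{theorem}
\label{least}
Let $\binom n2\geq t\geq1$ and $\kappa=\kappa(B_K^n(t))$. Then
\[
\max\{n,\kappa\}\leq m(n,t)\leq\max\{\lceil C_t\,n\log n\rceil,\kappa\}.
\]
In particular, $m(n,t)=\kappa$ if $B_K^n(t)$ has a prime factor $p\geq C_t\,n\log n$. Moreover, $m(n,t)=n$ if and only if $S_n$ contains a perfect $t$-error-correcting code.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{main}, and $m(n,t)\geq\kappa$ by counting. The centre of the ball has $n-1$ neighbours in the ball, whereas a point of $S_m$ has $m-1$ neighbours. Hence $m(n,t)\geq n$. The second statement follows from $\kappa\geq p$. Finally, a copy of the ball in $S_n$ lies in the ball of radius $t$ around the image of the centre. The two sets have the same size, so they are equal.
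\end{proof}

We apply this to the formulas of \cite{Wang}. For $n\geq5$,
\begin{align*}
B_K^n(3)&=\tfrac1{6}(n+1)f_3(n), & f_3(n)&=n^2+2n-6,\\
B_K^n(4)&=\tfrac1{24}(n+1)(n+2)f_4(n), & f_4(n)&=n^2+3n-12,\\
B_K^n(5)&=\tfrac1{120}\,n(n+7)f_5(n), & f_5(n)&=n^3+3n^2-6n-28.
\end{align*}
The monic polynomials $f_3,f_4,f_5$ have no integer roots, so they are irreducible. We need a theorem of Erd\H os \cite{Erdos}: if $f\in\mathbb Z[x]$ is irreducible of degree at least $2$, then there is $c>0$ such that, for all large $x$, the product $\prod_{n\leq x}f(n)$ has a prime factor larger than $x(\log x)^{c\log\log\log x}$.

\begin{theorem}
\label{exact}
For each $t\in\{3,4\}$, there are infinitely many $n$ such that $m(n,t)$ equals the largest prime factor of $B_K^n(t)$ and exceeds $n\log^2n$. For infinitely many $n$, we have $m(n,5)=\kappa(B_K^n(5))>n\log^2n$.
\end{theorem}

\begin{proof}
Let $t\in\{3,4,5\}$. By the theorem of Erd\H os, there are infinitely many $n$ for which $f_t(n)$ has a prime factor $p>n\log^2n$. When such an $n$ is large, $p$ divides $B_K^n(t)$ and $p\geq C_t\,n\log n$. Theorem \ref{least} gives $m(n,t)=\kappa(B_K^n(t))\geq p$.

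If $t\in\{3,4\}$ and $n$ is large, then $f_t(n)=up$ with $u<n$. The number $B_K^n(t)$ divides $u(n+1)(n+2)p$, a product of four distinct positive integers not exceeding $p$. Hence $B_K^n(t)\mid p!$. So $\kappa(B_K^n(t))=p$, and $p$ is the largest prime factor of $B_K^n(t)$.
\end{proof}

A recent preprint of Ermoshin \cite{Ermoshin} shows that for every monic irreducible cubic $f\in\mathbb Z[x]$ there is $c>0$ such that $f(n)$ has a prime factor larger than $x^{1+c}$ for a positive proportion of the integers $n\in[x,2x]$. With this result, Theorem \ref{least} gives $m(n,5)=\kappa(B_K^n(5))$ for a positive proportion of all $n$.

\section{Conclusion}
\label{sec5}
For fixed $t$ and $m\geq C_t\,n\log n$, divisibility is the only obstruction to tiling $S_m$ by isometric copies of a ball or a sphere of radius $t$ of $S_n$. For $t=3,4$ and infinitely many $n$, the prime $p$ that rules out a perfect code in $S_n$ is exactly the first length at which the ball tiles.

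Two questions remain open. The first is whether $C_t\,n\log n$ can be replaced by $C_t\,n$. The second concerns the shape of the copies. For $m>n$ they are not balls of $S_m$, and our construction places them in cubes spanned by commuting adjacent transpositions. We do not know whether Theorem \ref{main} still holds when each copy must be a ball in a coset of the symmetric group on $n$ consecutive positions.

\end{document}
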